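# How Much Must a Traffic Forecast Say? Lower Bounds for Prediction-Based Traffic Engineering

Claude

*Autonomous unpublished manuscript*

**Abstract–** Traffic engineering (TE) systems commonly forecast demands and then optimize routes for the forecast. Perry et al. argue that the forecaster's training loss is misaligned with TE performance, and propose learning splitting ratios directly. We ask whether a better loss, a richer forecast or a better optimizer could close the gap. We prove worst-case lower bounds on expected maximum link utilization for every optimizer and every *stable* forecast. This class contains all forecasts that vary continuously with the demand distribution, and all that minimize a coercive convex loss.

With a fixed number $p\ge2$ of shortest paths per pair, $(p-1)n^2$ outputs suffice for optimality on $n$ nodes. On some directed networks, dropping any fixed fraction of these outputs costs a factor $\Omega(n)$. On undirected networks of bounded treewidth with all paths available, the best ratio achievable with $d$ outputs is
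$$\Theta\left(1+\frac{\log n}{\log\left(2+d/(n^2\log n)\right)}\right).$$
Thus a stable forecast as large as $\log n$ demand matrices has, up to a constant, the worst-case guarantee of oblivious routing, which uses no data.

## 1 Introduction

A wide-area network must decide how to split traffic before that traffic is known. The usual design trains a predictor on past demands and passes its output to an optimizer. Perry et al. [1] propose DOTE, which instead trains a model to output splitting ratios. They prove that an idealized DOTE converges to the minimum expected maximum link utilization (MLU).

Their case against prediction is an *objective mismatch*: losses such as mean squared error do not measure the quality of the resulting routes. They support it with experiments and with a four-node example, in which predicting the mean loses a factor $10/9$. This leaves two questions. Could prediction be repaired by choosing the loss and the optimizer well? And could DOTE, which emits one number per tunnel, keep its guarantee with far fewer outputs?

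We treat both questions in one model. A first stage summarizes the demand distribution by $d$ numbers, and a second stage turns them into routes. The numbers need not describe demands, and both stages may be tailored to the network. The main restriction is that the first stage be *stable*, a continuity property that training with a coercive convex loss guarantees (§3.1). The *ratio* of such a scheme compares its expected MLU with the optimum, on the worst demand distribution. Our results are as follows.

- **With shortest-path tunnels, almost every output of DOTE is needed.** For fixed $p\ge2$ and $\delta\in(0,1)$, there are directed networks with $p$ shortest paths per commodity on which $(p-1)n^2$ outputs give ratio 1, while every stable scheme with $(1-\delta)(p-1)n^2$ outputs has ratio $\Omega(n)$. With eight paths, as in [1], even a stable forecast of six demand matrices fails.

- **With all paths available in an undirected network, small forecasts do not beat oblivious routing in the worst case.** Every stable scheme with $O(n^2\log n)$ outputs has ratio $\Omega(\log n)$ on a planar network with unit capacities. So does every scheme with an $O(n^2\log n)$-bit forecast, however it is trained.

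- **For bounded treewidth, we determine the whole trade-off.** A compressed form of direct optimization matches our undirected lower bound for stable schemes at every $d$. In particular, $n^{2+\epsilon}$ outputs give ratio $O(1/\epsilon)$ for fixed $\epsilon\in(0,1)$.

- **Covariances do not suffice.** On a directed network with two tunnels per commodity, knowing all joint moments up to order $t$ still loses $\Omega(n^{1/t})$.

In contrast, for the two flow objectives of [1], one demand matrix trained with a suitable convex loss is exactly optimal (§3.4).

## 2 Motivation and Key Insights

### 2.1 Rows vs. Columns

Take $M$ sources, $M$ sinks and two hubs $A$ and $B$. Every source has a link to each hub, and each hub has a link to every sink. Links into $A$ and links out of $B$ have capacity 1. The other links have capacity $M$.

In *row traffic*, a uniformly random source sends one unit to every sink. Routing through $B$ gives MLU 1. In *column traffic*, every source sends one unit to a common, uniformly random sink. Routing through $A$ gives MLU 1.

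The two distributions have the same mean, so a mean predictor leads to the same routes for both. Suppose these routes send an average share $\bar x$ through $A$. Their expected MLU is at least $M\bar x$ on rows and at least $M(1-\bar x)$ on columns. One of these is at least $M/2$.

This defeats only one predictor. A single well-chosen number would tell rows from columns.

### 2.2 Defeating All Losses at Once

**Many hidden decisions.** We build a family of distributions $\mu_\theta$ in which $\theta$ lists many separate routing decisions. A configuration that follows $\theta$ has constant MLU on $\mu_\theta$. The distribution $\mu_{-\theta}$ calls for the opposite decisions.

**An unavoidable collision.** If the forecast has fewer dimensions than $\theta$, the Borsuk–Ulam theorem yields a $\theta$ for which $\mu_\theta$ and $\mu_{-\theta}$ share a forecast. We need many decisions in this $\theta$ to be at full strength, and we need errors on them to accumulate on one link.

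**More decisions than pairs.** When all paths are available, traffic can detour around a single bottleneck. We therefore nest logarithmically many levels of bottlenecks, and make a typical pair decide at a constant fraction of the levels. This hides $\Theta(n^2\log n)$ decisions in an $n$-node network.

## 3 Forecast-Based TE

### 3.1 Modeling Forecasts

**Network and tunnels.** A network is a graph with $n$ vertices and link capacities $c(e)>0$. Each commodity $i$ is an ordered pair of vertices with a nonempty set of tunnels. An undirected link carries the sum of its two directions. The *all-paths model* refers to a connected undirected graph in which every pair is a commodity and every simple path is a tunnel. Logarithms are base 2.

**Objective.** A configuration $x$ splits each commodity across its tunnels, and $x_i(e)$ is the share of commodity $i$ that crosses $e$. For a demand matrix $D$ and a finitely supported distribution $\mu$ over such matrices, let
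$$\mathcal L(x,D)=\max_e\frac{\sum_iD_i\,x_i(e)}{c(e)},\qquad \mathcal L(x,\mu)=\mathbb E_{D\sim\mu}\mathcal L(x,D),\qquad \mathrm{OPT}(\mu)=\min_x\mathcal L(x,\mu).$$
In the setting of [1], $\mu$ is the law of the next matrix given the history, and idealized DOTE converges to $\mathrm{OPT}(\mu)$. Our lower bounds need only i.i.d. epochs.

**Schemes.** A *scheme of dimension $d$* consists of a forecaster $\Gamma$ and an optimizer $\psi$. The forecaster assigns to each $\mu$ a nonempty set $\Gamma(\mu)\subseteq\mathbb R^d$ of possible forecasts. The optimizer is any map from forecasts to configurations. The scheme's *ratio* is
$$\sup_{\mu:\ \mathrm{OPT}(\mu)>0}\ \ \sup_{u\in\Gamma(\mu)}\ \frac{\mathcal L(\psi(u),\mu)}{\mathrm{OPT}(\mu)}.$$
The forecaster knows $\mu$ exactly, so estimation error plays no role. We allow sets because training may have several minimizers. Randomizing $\psi$ cannot help, since $\mathcal L$ is convex in $x$.

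**Definition 1.** A scheme is *stable* if every $\Gamma(\mu)$ is convex and, for every finite set $\mathcal D$ of matrices, the set
$$\{(\mu,u):\ \mu\text{ is supported on }\mathcal D,\ u\in\Gamma(\mu)\}$$
is compact. A scheme is a *$d$-bit scheme* if its forecast is an arbitrary function of $\mu$ that takes at most $2^d$ values.

A forecast that is a continuous function of the probabilities in $\mu$ is stable. So is every *convex-loss scheme*, which has
$$\Gamma(\mu)=\arg\min_{u\in U}\ \mathbb E_{D\sim\mu}\,\ell(u,D).$$
Here $U$ is closed and convex, each $\ell(\cdot,D)$ is convex and continuous, and either $U$ is bounded or $\ell(u,D)\to\infty$ as $\|u\|\to\infty$. Indeed, minimizers form a convex set, and the set in Definition 1 is closed by continuity. It is bounded because, for a fixed $u_0\in U$, every minimizer satisfies $\min_{D\in\mathcal D}\ell(u,D)\le\max_{D\in\mathcal D}\ell(u_0,D)$.

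Convexity is required in the model's output, not in its weights. The class covers squared, absolute and quantile losses on any features of $D$. It also covers direct optimization, where $\ell=\mathcal L$.

### 3.2 Results for Given Tunnels

With $p$ tunnels per commodity, direct optimization has ratio 1 and dimension at most $(p-1)n^2$. Just below this dimension the guarantee collapses.

**Theorem 1.** *Fix $p\ge2$ and $\delta\in(0,1)$. For infinitely many $n$ there is a directed $n$-vertex network, with the $p$ shortest paths of each commodity as its tunnels, on which every stable scheme of dimension $d\le(1-\delta)(p-1)n^2$ has ratio at least*
$$\frac{\delta^2n}{68p^2}.$$
*The tunnels of each commodity are edge-disjoint. On the same network, every scheme has ratio at most $n$.*

For $p\ge3$, the theorem covers every stable forecast of one demand matrix. A Gaussian model with full covariance has too many parameters for it to apply, but such a model fails for a different reason.

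**Theorem 2.** *Let $t\ge1$ be an integer. On the $(2M+2)$-vertex network of §2.1, every scheme whose forecast depends only on the joint moments of $D$ of order at most $t$ has ratio at least $M^{1/t}/72$. This holds even if all demands lie in $[0,2]$.*

### 3.3 Results for Unrestricted Tunnels

Perry et al. suggest data-driven tunnel selection as future work. The all-paths model gives the optimizer complete freedom to select tunnels. For $n\ge2$ and $d\ge0$, put
$$R(n,d)=1+\frac{\log n}{\log\left(2+\frac{d}{n^2\log n}\right)}.$$

**Theorem 3.** *For all $n$ and $d$ there is a planar $n$-vertex network, with unit capacities and treewidth at most 2, on which the following holds in the all-paths model. Every stable scheme of dimension at most $d$, and every $d$-bit scheme, has ratio $\Omega(R(n,d))$. The hidden constant is absolute.*

Räcke [2] proved that in the all-paths model every network has a configuration $x$ with $\mathcal L(x,D)\le O(\log n)\min_{x'}\mathcal L(x',D)$ for all $D$. This is a scheme of dimension 0. Hence, for $d=O(n^2\log n)$, the best worst-case ratio over all undirected networks is $\Theta(\log n)$, for both kinds of scheme. The bit bound covers a predicted demand matrix with $O(\log n)$-bit entries even when it is trained end to end with a nonconvex loss.

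**Theorem 4.** *Fix $w$. In the all-paths model, for every $d$, every $n$-vertex network of treewidth at most $w$ has a convex-loss scheme of dimension at most $d$ and ratio $O_w(R(n,d))$. Capacities may be arbitrary.*

So $R(n,d)$ is the optimal trade-off for stable schemes on networks of treewidth at most $w$, for every fixed $w\ge2$. Theorems 1–4 are proved in Appendix A.

### 3.4 On the Flow Objectives

For maximum multicommodity flow and maximum concurrent flow, a configuration in [1] also gives each tunnel $P$ a cap $\omega_P\ge0$. The caps must fit within link capacities. Commodity $i$ receives flow $\sum_P\min(x_PD_i,\omega_P)$, summed over its tunnels.

**Proposition 1.** *For each of these two objectives, some convex-loss scheme forecasts one demand matrix and attains the optimal expected objective.*

*Proof.* Let $y_i$ be the sum of the caps of commodity $i$. Its flow is at most $\min(D_i,y_i)$, with equality when the splits are proportional to the caps. The feasible vectors $y$ form the polytope $U$ of routable demand matrices. With proportional splits the objectives are, as in [1, Appendix B],
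$$\sum_i\min(D_i,y_i)\qquad\text{and}\qquad\min\big(\{y_i/D_i:D_i>0\}\cup\{1\}\big).$$
Both are concave in $y$. Use the negated objective as the loss on $U$. Given the forecast $y$, solve the usual linear program to route all of $y$. Take its tunnel flows as caps and split proportionally. ∎

## 4 Limitations and Future Research

**Worst-case traffic.** The hard distributions have strongly correlated demands, and in Theorems 1 and 3 they depend on the scheme. We make no claim about the size of the gap on production traces.

**The role of stability.** Some restriction on forecasts is necessary, since the digits of one real number can encode a whole configuration. Theorem 1 does not cover discontinuous forecasts obtained from nonconvex losses. Our ratio also charges a scheme for its worst training minimizer, which matters only when minimizers are not unique.

**Larger treewidth.** When $d$ is much larger than $n^2\log n$, we have matching bounds only for bounded treewidth. We do not know whether $n^{2+\epsilon}$ outputs give a constant ratio on all undirected networks.

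## 5 Related Work

**Prediction versus end-to-end learning.** Cameron et al. [3] show unbounded gaps between end-to-end learning and two-stage methods that predict expectations. Schutte et al. [4] characterize when solving the deterministic problem on one predicted scenario is suboptimal. The first fixes the predicted statistic and the second fixes the optimizer. Theorems 1 and 3 leave both free.

**Dimension of convex surrogates.** Ramaswamy and Agarwal [5] and Finocchiaro et al. [6] bound the dimension needed for exact consistency. The closest work in technique is that of Chornomaz, Moran and Waknine [7]. They use a set-valued Borsuk–Ulam theorem to bound the dimension of reductions from classification to stochastic convex optimization. Antipodal arguments against continuous encodings are also classical in the theory of widths [8, 9]. Lemma 1 is a variant of these tools. Our contribution is the routing constructions, which turn a collision into a growing approximation gap, and the matching scheme.

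**Oblivious routing.** Without demand information, the competitive ratio is $\Theta(\log n)$ in undirected networks [2, 10], and the lower bound holds even with one sink [11]. Directed networks have polynomial lower bounds [12], up to $\Omega(n)$ [13]. Our constructions borrow two ideas from this literature: concentrating many commodities on one link, and adding load across scales. The network of Theorem 3 is a variant of the diamond graphs of [14].

Those lower bounds compare a fixed routing with one that adapts to each matrix, so they also bind direct optimization. Ours compare with the best *fixed* routing, and they hold after the scheme has seen the distribution. For independent demands from a known distribution, polylogarithmic guarantees hold even in directed networks [15].

**Vertex sparsifiers.** Theorem 4 replaces subgraphs by contractions onto their boundaries, a standard device for flow sparsification [16].

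## 6 Conclusion

For the flow objectives of [1], a suitable loss removes the objective mismatch. For MLU, no coercive convex loss on a predicted demand matrix does so in the worst case, whichever optimizer follows it. With a fixed number of shortest-path tunnels, the output dimension of direct optimization is asymptotically the least at which a stable scheme can guarantee a sublinear ratio.

# Appendix

## A Analytical Results

Write $[m]=\{1,\dots,m\}$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

### A.1 A General Collision Lemma

We use the Borsuk–Ulam theorem in this form [17]: a continuous odd map from the unit sphere of an $m$-dimensional normed space to $\mathbb R^{m'}$, with $m'<m$, has a zero.

**Lemma 1.** *Let $\mathbb B$ be the closed unit ball of a $q$-dimensional normed space $W$. For $\theta\in\mathbb B^N$, let $\mu_\theta$ be a distribution on a fixed finite set of matrices that depends continuously on $\theta$. For every stable scheme of dimension $d<Nq$, there is a $\theta$ with*
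$$\Gamma(\mu_\theta)\cap\Gamma(\mu_{-\theta})\ne\emptyset\qquad\text{and}\qquad\sum_i\|\theta_i\|\ge N-d/q.$$

*Proof.* First let $f:\mathbb B^N\to\mathbb R^d$ be continuous. We find a $\theta$ that satisfies the norm bound and has $f(\theta)=f(-\theta)$.

Put $s=N-\lfloor d/q\rfloor-1\ge0$, so that $d+sq<Nq$. On the sphere $\max_i\|\theta_i\|=1$, let $\tau$ be the $(s+1)$-st largest of the norms $\|\theta_i\|$, and set
$$y_i=(\|\theta_i\|-\tau)_+\,\theta_i.$$
Each $y_i$ is continuous and odd in $\theta$, and at most $s$ of them are nonzero. The map
$$\theta\mapsto\Big(f(\theta)-f(-\theta),\ \big(\textstyle\sum_{i=1}^N i^a\,y_i\big)_{a=0}^{s-1}\Big)\in\mathbb R^d\times W^s$$
is continuous and odd, so it has a zero.

At this zero all $y_i$ vanish, because Vandermonde matrices are invertible. Some $\theta_i$ has norm 1, and for that index $y_i=0$ forces $\tau=1$. So at least $s+1\ge N-d/q$ of the $\theta_i$ have norm 1.

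Now let $\Phi(\theta)=\Gamma(\mu_\theta)$, which has convex values and a compact graph. For $\eta>0$, cover $\mathbb B^N$ by finitely many open $\eta$-balls with centers $\theta^a\in\mathbb B^N$. Choose $u_a\in\Phi(\theta^a)$ and a partition of unity $(\varphi_a)$ subordinate to the cover. Apply the first part to $f_\eta=\sum_a\varphi_au_a$. This gives $\theta^{(\eta)}$ satisfying the norm bound, with
$$u^{(\eta)}:=f_\eta(\theta^{(\eta)})=f_\eta(-\theta^{(\eta)}).$$
Along some sequence $\eta\to0$, the pairs $(\theta^{(\eta)},u^{(\eta)})$ converge to a limit $(\theta,u)$, and $\theta$ satisfies the norm bound.

Fix $\epsilon>0$. Since the graph is compact, all values of $\Phi$ near $\theta$ lie in the closed $\epsilon$-neighborhood of $\Phi(\theta)$. This neighborhood is convex, so it eventually contains $u^{(\eta)}$. As $\epsilon$ is arbitrary, $u\in\Phi(\theta)$. The same argument gives $u\in\Phi(-\theta)$. ∎

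### A.2 Shortest-Path Tunnels: Proof of Theorem 1

**Network.** Let $r\ge\max(p,4/\delta)$ be prime, and let $g=\lceil16/\delta\rceil\le17/\delta$. For each point $z\in\mathbb F_r^2$, create a *narrow* link $z^-\to z^+$ of capacity 1. For each of the $r^2$ nonvertical lines $\lambda$, create $g$ hosts.

A host of $\lambda$ has a link to $z^-$ for each $z\in\lambda$. It has a link from $z^+$ for each $z$ on one of the $p$ distinct lines $\lambda+(0,j)$, $j\in[p]$. These links have capacity $r^2$. In total $n=(g+2)r^2$.

The commodities are the ordered pairs of hosts whose lines have different slopes. The *type* of a commodity is its pair of lines $(\lambda,\lambda')$. The number of commodities is
$$N=g^2r^3(r-1)=\Big(\frac g{g+2}\Big)^2\Big(1-\frac1r\Big)n^2\ge(1-\delta/2)\,n^2.$$

Every path between hosts has length divisible by three. A commodity has exactly $p$ paths of length three, and they are edge-disjoint. The $j$-th uses the narrow link at the point $z_j=\lambda\cap(\lambda'+(0,j))$. We need two facts.

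1. For each $j$ and $z$, exactly $r(r-1)$ types have $z_j=z$, one for each choice of the two slopes.
2. For $j\ne j'$, the points $z_j$ and $z_{j'}$ determine the type. They are distinct points of $\lambda$, so they determine $\lambda$ and have different first coordinates. Then $z_j-(0,j)$ and $z_{j'}-(0,j')$ are distinct points of $\lambda'$.

Under any configuration, the MLU lies between $r^{-2}\sum_iD_i$ and $\sum_iD_i$. So every scheme has ratio at most $r^2\le n$.

**Distributions.** Let $W=\{w\in\mathbb R^p:\sum_jw_j=0\}$, with norm $\|w\|=\max_jw_j-\min_jw_j$. Put $\pi_j(w)=w_j-\min_lw_l$. On the unit ball $\pi_j\in[0,1]$, and
$$\pi_j(w)+\pi_j(-w)=\|w\|.\tag{1}$$

To sample from $\mu_\theta$, choose $j$ and $z$ uniformly. For each type with $z_j=z$, select one of its $g^2$ commodities uniformly. Independently give each selected commodity $i$ demand 1 with probability $\pi_j(\theta_i)$. All other demands are 0.

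**The optimum.** Route each $i$ on a tunnel $j'$ with $\pi_{j'}(\theta_i)=0$. In a sample generated from $(j,z)$, every commodity with positive demand then uses an index $j'\ne j$. By fact 2, each narrow link receives at most one such commodity for each $j'$. By fact 1, the other links have utilization below 1. Hence $\mathrm{OPT}(\mu_\theta)\le p-1$.

**The scheme.** Lemma 1 with $q=p-1$ gives a $\theta$ with $\sum_i\|\theta_i\|\ge\delta n^2/2$ and a forecast $u$ common to $\mu_\theta$ and $\mu_{-\theta}$. Let $x=\psi(u)$, and let $x_{ij}$ be the share of $i$ on its tunnel $j$. Counting only the load on the narrow link at $z$,
$$\mathcal L(x,\mu_{\pm\theta})\ge\frac1{pr^2g^2}\sum_i\sum_j\pi_j(\pm\theta_i)\,x_{ij}.$$
By (1), the two right-hand sides add up to $\sum_i\|\theta_i\|/(pr^2g^2)$. So one of the two losses is at least
$$\frac{\delta n^2}{4pr^2g^2}\ge\frac{\delta n}{4pg}\ge\frac{\delta^2n}{68p}.$$
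Dividing by $p-1$ proves the theorem. ∎

### A.3 Moments: Proof of Theorem 2

Put $\epsilon=6M^{-1/t}$. If $\epsilon\ge1$, the claimed bound is below 1, so assume $\epsilon<1$.

**Two variables with equal moments.** Let $y_l=l\epsilon/t$ for $l=0,\dots,t$. Lagrange interpolation gives coefficients $\lambda_l$ with $P(1)=\sum_l\lambda_lP(y_l)$ for all polynomials $P$ of degree at most $t$. They satisfy $\sum_l\lambda_l=1$ and
$$\sum_l|\lambda_l|\le\sum_l\frac{(t/\epsilon)^t}{l!\,(t-l)!}=\frac{(2t/\epsilon)^t}{t!}\le(6/\epsilon)^t=M.$$

Let $Y$ put mass $(\lambda_l)_+/M$ on each $y_l$. Let $X$ put mass $(\lambda_l)_-/M$ on each $y_l$ and mass $1/M$ on 1. The two total masses are equal and at most 1. Put the remainder at 0 in both. Then $X$ and $Y$ have the same moments up to order $t$.

**Distributions.** For source $i$ and sink $j$, let $D_{ij}=X_i+Y_j$ under $\mu$, and let $D_{ij}=Y_i+X_j$ under $\mu'$. In each case the $2M$ variables are independent copies of $X$ and $Y$. Expanding monomials shows that $\mu$ and $\mu'$ have the same joint moments up to order $t$. So the scheme can output the same configuration $x$ for both.

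**The optimum.** Under $\mu$, route everything through $B$. A link into $B$ has utilization at most $2\le2M\epsilon$. A link out of $B$ has utilization at most $2M\epsilon+|\{i:X_i=1\}|$. Hence $\mathrm{OPT}(\mu)\le2M\epsilon+1\le3M\epsilon$. Routing through $A$ gives the same bound for $\mu'$.

**The scheme.** Let $\bar x$ be the average share that $x$ sends through $A$. Under $\mu$, some $X_i$ equals 1 with probability at least $1/2$. Given this event, a uniformly chosen such $i$ is uniform on $[M]$. Its link to $A$ shows that $\mathcal L(x,\mu)\ge M\bar x/2$. Symmetrically, $\mathcal L(x,\mu')\ge M(1-\bar x)/2$. The ratio is therefore at least $(M/4)/(3M\epsilon)=M^{1/t}/72$. ∎

### A.4 Unrestricted Tunnels: Proof of Theorem 3

**Parameters.** Set
$$\kappa=\frac d{n^2\log n},\qquad b=1+\lceil(2304\kappa)^2\rceil,\qquad h=\left\lfloor\frac{\log(n/4)}{\log(6b)}\right\rfloor.$$
Note that $\log(6b)=O(\log(2+\kappa))$. If $n<16$ or $h<1$, then $R(n,d)=O(1)$ and any tree proves the claim. Otherwise $h\ge\log n/(4\log(6b))$, and it suffices to prove a ratio of $\Omega(h)$.

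**Network.** A level-0 block, or *segment*, is a path of two edges with a left terminal, a midpoint and a right terminal. A level-$j$ block consists of $3b$ *stages* in series, numbered from left to right. Each stage is two level-$(j-1)$ blocks in parallel, with signs $+1$ and $-1$.

Take one level-$h$ block. It has $M=(6b)^h\le n/4$ segments and at most $2M\le n/2$ vertices. Attach $g=\lfloor n/(4M)\rfloor$ leaves, called *sources*, to each midpoint, so that $n/8\le gM\le n/4$. Attach the remaining $T\ge n/4$ vertices as leaves, called *sinks*, to the right terminal of the whole block. All capacities are 1. The graph is planar and has treewidth 2.

Only the $k=gMT\ge n^2/32$ source–sink pairs will have demand. The *home* $f_i$ of such a pair $i$ is the segment to which its source is attached.

For a segment $f$, let $Q_j(f)$ be the level-$j$ block containing it. Let $u_j(f)$ and $\sigma_j(f)$ be the stage and the sign of $Q_{j-1}(f)$ within $Q_j(f)$. A *column* is the set of all segments with a given vector $(u_1,\dots,u_h)$. Induction on $j$ gives three facts.

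- A column meets a level-$j$ block in either 0 or $2^j$ segments.
- A stage of a level-$j$ block meets $(3b)^{j-1}$ columns. A path that crosses the stage from end to end traverses at least that many segments.
- A level-$j$ block has an *even flow*: a left-to-right unit flow that puts $2^{-j}$ on each segment.

**Decisions.** Let
$$I=\{(i,j,a):\ i\text{ is a source–sink pair},\ j\in[h],\ a\in[b],\ b<u_j(f_i)\le2b\}.$$
For each $j$, one third of the pairs qualify, so $N:=|I|=khb/3$. Using $\log(6b)\le3\sqrt b$,
$$N\ge\frac{n^2\log n\cdot b}{384\log(6b)}\ge\frac{n^2\log n\cdot\sqrt b}{1152}\ge2d.\tag{2}$$

**Distributions.** For $\theta\in[-1,1]^I$, sample from $\mu_\theta$ as follows.

1. Choose a segment $e$ uniformly, and write $Q_j=Q_j(e)$.
2. Independently for each $j\in[h]$, choose $a_j\in[b]$ and $\tau_j\in\{\pm1\}$ uniformly, and put $v_j=u_j(e)-\tau_ja_j$. If $b<v_j\le2b$, choose a uniform column that meets stage $v_j$ of $Q_j$, and select one uniform source at each of the column's $2^j$ segments in $Q_j$. Otherwise select nothing at level $j$.
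3. Match the selected sources to distinct sinks, uniformly at random. Let $S_j$ be the resulting set of pairs at level $j$.
4. Independently give each $i\in S_j$ demand 1 with probability $(\sigma_j(e)\,\theta_{i,j,a_j})_+$. All other demands are 0.

The homes of $S_j$ lie in $Q_j\setminus Q_{j-1}$, so no source is selected twice. Step 3 is possible because fewer than $2^{h+1}\le M\le T$ sources are selected. Only step 4 depends on $\theta$, and it does so continuously.

**Lemma 2.** *For every $\theta$, $\mathrm{OPT}(\mu_\theta)\le4$.*

*Proof.* Route pair $i$ first to the right terminal of $f_i$. In *phase* $j=1,\dots,h$, move it rightward from the right terminal of $Q_{j-1}(f_i)$ to that of $Q_j(f_i)$. It crosses stage $u_j(f_i)+a$ by the even flow of one of that stage's two blocks. It takes the block of sign $-1$ if $(i,j,a)\in I$ and $\theta_{i,j,a}>0$, and the block of sign $+1$ otherwise. Finally it takes the edge to its sink. This configuration depends only on $\theta$. Fix a sample.

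*(a) A pair $i\in S_j$ with positive demand uses no segment of $Q_{j-1}$.* If $\tau_j=-1$, that block lies to the left of the pair's home. If $\tau_j=1$, it lies in stage $u_j(f_i)+a_j$. Positive demand means $\sigma_j(e)\theta_{i,j,a_j}>0$, so the pair takes the other block of this stage.

*(b) Each $S_l$ puts load at most 2 on any segment $f$.* The homes of $S_l$ are distinct segments of one column. If $f$ is in this column, only a pair with home $f$ uses it. Otherwise, let $j$ be the largest index at which $u_j(f)$ differs from the column's value. A pair can use $f$ only in phase $j$, and only if its home lies in $Q_j(f)$. There are at most $2^j$ such pairs, and each contributes at most $2^{-(j-1)}$.

Now take $f\in Q_l\setminus Q_{l-1}$. By (a), the sets $S_j$ with $j>l$ contribute nothing to $f$. By (b), $S_l$ contributes at most 2. For $j<l$, the homes of $S_j$ lie in $Q_{l-1}$, so its pairs can use $f$ only in phase $l$. Together these sets contribute at most $\sum_{j<l}2^j2^{-(l-1)}<2$.

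The segment $e=Q_0$ carries nothing, by (a). Each leaf edge carries at most 1. ∎

**Lemma 3.** *Let $\theta,\theta'\in[-1,1]^I$ and $\gamma\in[0,1]^I$ satisfy $(\sigma\theta_\iota)_++(\sigma\theta'_\iota)_+\ge\gamma_\iota$ for all $\iota\in I$ and $\sigma\in\{\pm1\}$. Then every configuration $x$ satisfies*
$$\mathcal L(x,\mu_\theta)+\mathcal L(x,\mu_{\theta'})\ge\frac h{6N}\sum_{\iota\in I}\gamma_\iota.$$

*Proof.* Let $x_i(f)$ be the share of pair $i$ on the left edge of segment $f$. The MLU is at least the load on the left edge of $e$. So the left-hand side is at least
$$\mathbb E\sum_j\sum_{i\in S_j}\gamma_{i,j,a_j}\,x_i(e),\tag{3}$$
where the expectation is over steps 1–3.

Fix $(i,j,a)\in I$. Let $F$ be the set of segments in the two stages $u_j(f_i)\pm a$ of $Q_j(f_i)$. Both stages exist, since $b<u_j(f_i)\le2b$. For each $f\in F$,
$$\Pr[e=f,\ a_j=a,\ i\in S_j]=\frac1M\cdot\frac1{2b}\cdot\frac1{(3b)^{j-1}}\cdot\frac1g\cdot\frac1T=\frac1{2bk\,(3b)^{j-1}}.$$
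The five factors account for $e$, the pair $(a_j,\tau_j)$, the column, the source and the sink.

Every tunnel of $i$ reaches a terminal of $Q_j(f_i)$, so it crosses one of these two stages from end to end. Hence $\sum_{f\in F}x_i(f)\ge(3b)^{j-1}$. The triple $(i,j,a)$ therefore contributes at least $\gamma_{i,j,a}/(2bk)$ to (3). Finally, $2bk=6N/h$. ∎

**Stable schemes.** By (2), Lemma 1 with $q=1$ gives a $\theta$ with $\sum_\iota|\theta_\iota|\ge N/2$ such that $\mu_\theta$ and $\mu_{-\theta}$ share a forecast. Apply Lemma 3 with $\theta'=-\theta$ and $\gamma_\iota=|\theta_\iota|$. The common configuration has loss at least $h/24$ on one of the two distributions. By Lemma 2, the ratio is at least $h/96$.

**Schemes with $d$ bits.** By (2), some forecast is shared by the distributions of at least $2^{N/2}$ vectors in $\{\pm1\}^I$. By the binary entropy bound, a Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. So two of these vectors differ in more than $N/10$ coordinates. Apply Lemma 3 to them, with $\gamma$ the indicator of those coordinates. One of the two losses is at least $h/120$, and the ratio is at least $h/480$. This proves Theorem 3. ∎

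### A.5 A Matching Scheme: Proof of Theorem 4

An $n$-vertex graph $G$ of treewidth at most $w$ has a rooted binary tree decomposition of depth $O(\log n)$ whose bags $X_y$ have at most $\beta=3w+3$ vertices [18]. Merge parallel edges, and assign each edge to one node whose bag contains both of its ends. Let $G_y$ consist of the vertices and the assigned edges in the subtree of $y$.

Fix an integer $\Delta\ge1$, and *mark* the nodes whose depth is divisible by $\Delta$. There are $\Lambda=O(1+(\log n)/\Delta)$ marked depths.

**Virtual links.** For each marked $y$, consider the maps $V(G_y)\to X_y$ that fix $X_y$. Let $\phi_y$ be one that minimizes the total capacity of the edges of $G_y$ whose ends have different images. For distinct $v,v'\in X_y$, let $c_y(v,v')$ be the capacity in $G_y$ between their preimages.

This capacity is at most the minimum $v$–$v'$ cut in $G_y$. Otherwise, redividing the union of the two preimages along that cut would improve $\phi_y$.

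Whenever $c_y(v,v')>0$, create a *virtual link* $a$ of $y$ between $v$ and $v'$, with $c(a)=c_y(v,v')$. By the max-flow min-cut theorem, there is a unit $v$–$v'$ flow $F_a$ inside $G_y$ with
$$c(a)\,F_a(e)\le c(e)\quad\text{for all edges }e.\tag{4}$$
For a real edge $a$, let $F_a$ be the unit flow on that edge.

**A small graph for each pair.** For each vertex $v$, fix a node $y_v$ whose bag contains $v$. Consider a pair $i=(s,t)$. A marked node is *open* if its subtree contains $y_s$ or $y_t$. It is *closed* if it is not open but its nearest marked proper ancestor is. Closed nodes have disjoint subtrees.

Form the multigraph $H_i$ from $G$ by replacing the edges of $G_y$ with the virtual links of $y$, for every closed $y$. There are at most $2\Lambda$ open nodes. Each accounts for fewer than $2^\Delta$ nodes outside the closed subtrees, and for at most $2^\Delta$ closed nodes. Each of those nodes supplies at most $\beta^2/2$ links. So $H_i$ has at most $2\Lambda2^\Delta\beta^2$ links.

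A vertex of $G_y$ outside $X_y$ occurs in no bag outside the subtree of $y$. Hence the maps $\phi_y$ of the closed nodes, extended by the identity, combine into one map on $V(G)$. This map fixes $s$, $t$ and the ends of all retained edges. After loops are dropped, it sends each $s$–$t$ path of $G$ to an $s$–$t$ walk in $H_i$.

**The scheme.** The forecast $z$ lists a unit $s$–$t$ flow $z_i$ in each $H_i$, with a value in $[0,1]$ for each direction of each link. Let $z_i(a)$ be the sum over the two directions, and let it be 0 if $a\notin H_i$. These forecasts form a polytope in dimension at most
$$4\Lambda2^\Delta\beta^2n^2\le C_w\,2^\Delta\, n^2\log n,$$
for a constant $C_w\ge1$. Train with the convex loss
$$\ell(z,D)=\max_e\frac1{c(e)}\sum_iD_i\sum_az_i(a)F_a(e).$$

The optimizer decomposes $z_i$ into paths and discards cycles. It then replaces each link $a$ by $F_a$, and shortens the resulting walks to simple paths. Thus $\mathcal L(\psi(z),D)\le\ell(z,D)$.

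**The ratio.** Let $x$ be optimal for $\mu$. Map its paths into the graphs $H_i$ and erase cycles, to obtain a forecast $z$. The edges of $G$ that map to a virtual link $a$ of $y$ are determined by $\phi_y$ alone, and their total capacity is $c(a)$. So every real or virtual link satisfies
$$\sum_iD_i\,z_i(a)\le c(a)\,\mathcal L(x,D).$$

By (4), each virtual link of $y$ adds at most $\mathcal L(x,D)$ to the utilization of an edge of $G_y$, and nothing to other edges. An edge lies in $G_y$ for at most $\Lambda$ marked nodes $y$. Hence $\ell(z,D)\le(1+\Lambda\beta^2)\mathcal L(x,D)$ for all $D$. Every minimizer $z^*$ of the expected loss therefore satisfies
$$\mathcal L(\psi(z^*),\mu)\le\mathbb E\,\ell(z^*,D)\le\mathbb E\,\ell(z,D)\le(1+\Lambda\beta^2)\,\mathrm{OPT}(\mu).$$

**Choosing $\Delta$.** Let $\kappa=d/(n^2\log n)$. If $\kappa\ge2C_w$, take $\Delta=\lfloor\log(\kappa/C_w)\rfloor$. Then the dimension is at most $d$ and $\Delta=\Omega_w(\log(2+\kappa))$, so the ratio is $O_w(R(n,d))$. If $\kappa<2C_w$, then $R(n,d)=\Omega_w(\log n)$, and Räcke's routing [2] gives the bound with dimension 0. ∎
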